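# Optimal Estimation of Tsallis Entropy for Length-biased Data with Little or No Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cross-sectional survey selects lifetimes with length bias, and without follow-up it records only the current ages of the units. We determine how accurately the Tsallis entropy and the residual Tsallis entropy can be estimated from such data. Let the lifetime density range over a sufficiently large Hölder ball of smoothness $s>0$ on $[0,1]$, with the survival probability at the age of interest bounded below. For every order $\alpha>0$, including the Shannon case, the minimax root mean squared error from $n$ ages is of exact order
$$n^{-\frac{s+1}{2s+3}}+n^{-\frac{4s}{4s+5}}+\mathbf 1_{\{\alpha\ne2\}}\Big(\frac{\log n}{n}\Big)^{\frac{s\alpha}{2s+3}}(\log n)^{-2\alpha}.$$
The density is allowed to vanish. For $\alpha\le1$, one estimator attains this rate for all $s$ in a given compact range. We then add $m\le n$ complete lifetimes. At a positive age, for $s\ge1$ and densities bounded away from zero beyond that age, the minimax rate is $\min\{n^{-(s+1)/(2s+3)},(mn)^{-1/4}\}$. If also $n^{(2s+1)/(2s+3)}\ll m\ll n$, we obtain the exact minimax constant and an asymptotically normal estimator that attains it.

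**Keywords.** Asymptotic normality, Current duration, Kernel, Length-biased data, Minimax rate, Multiplicative censoring, Residual Tsallis entropy.

**MSC:** 62G05, 62G20, 62N02, 94A17.

## 1 Introduction

The entropy of Tsallis (1988) and its residual version (Nanda and Paul, 2006) measure the uncertainty of a lifetime and of a remaining lifetime. Zamini, Ajami and Parvizi (2024) proposed kernel estimators of both from length-biased data and studied their large-sample behaviour. They did not consider optimality. Their estimators also require every sampled lifetime to be observed to its end.

Length-biased data typically come from a cross-sectional survey, in which the ends of the lifetimes lie in the future. The survey itself gives only the current ages, and complete lifetimes have to be obtained by follow-up. Designs without follow-up were studied by van Es et al. (2000) and Keiding et al. (2002). A combination of ages and complete lifetimes is the multiplicative censoring model of Vardi (1989). Vardi and Zhang (1992) developed its asymptotic theory when the complete lifetimes form a positive fraction of the sample. For density estimation under multiplicative censoring, see Asgharian et al. (2012) and Brunel et al. (2016).

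This paper answers two questions. How well can the entropy be estimated from the ages alone? How much is gained by following up a small part of the sample? To our knowledge, neither has been answered before.

The closest results concern other observation schemes. Smooth integral functionals of a directly observed density were treated by Bickel and Ritov (1988) and Birgé and Massart (1995). Butucea (2007) treated the quadratic functional under additive noise, and our second term has the form of her rate. For the Shannon entropy of a directly observed density that may vanish, Han et al. (2020) found the minimax rate over Lipschitz balls with $s\le2$. Over Hölder balls their upper and lower bounds differ by a logarithmic factor. Goldenshluger and Lepski (2020) gave lower bounds for non-integer norms of a density. In our model the bounds match, including the logarithms, for all $s$ and $\alpha$.

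We use several known ideas. Polynomial approximation and moment matching come from Lepski et al. (1999) and Cai and Low (2011), and were applied to entropy by Jiao et al. (2015) and Wu and Yang (2016). Truncated multiscale expansions of a fixed power of a density appear in Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). We apply such a truncation to all powers up to a multiple of $\log n$. This lets us estimate a polynomial of the density itself, rather than of a smoothed density, which is why the logarithms match and no upper limit on $s$ is needed.

Section 2 describes the model and Section 3 constructs the estimators. The theorems are stated in Section 4 and illustrated in Section 5. Section 6 concludes, and all proofs are in the Appendix.

## 2 The Concepts of Current Duration and Residual Tsallis Entropy

Let $X$ have density $f$ on $[0,1]$, survival function $\bar F$ and mean $\mu$. Put $q=f/\mu$. A length-biased lifetime $Y$ has density $xq(x)$. Under stationarity, the current age of the sampled unit is $Z=UY$, where $U$ is an independent uniform variable. Its density is
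$$p(x)=\frac{\bar F(x)}{\mu}=\int_x^1q(y)\,dy .$$
For Lipschitz $w$ with $w(0)=0$ and for bounded $e$, we have
$$E\,w'(Z)=\int_0^1 wq,\qquad E\,\frac{e(Y)}{Y}=\int_0^1 eq. \tag{2.1}$$
The first identity is an integration by parts.

The data are independent samples $Z_1,\dots,Z_n$ and $Y_1,\dots,Y_m$, with $0\le m\le n$. The case $m=0$ means no follow-up.

Let $\ln_\alpha y=(y^{\alpha-1}-1)/(\alpha-1)$ and $\ln_1=\log$. Fix $t\in[0,1)$ and put $P=\int_t^1q$. The residual Tsallis entropy is
$$\tau_\alpha(X;t)=\tau(q)=-\int_t^1\frac{q}{P}\,\ln_\alpha\frac qP . \tag{2.2}$$
For $t=0$ this is the Tsallis entropy, and for $\alpha=1$ it is the Shannon version. If $q>0$ on $[t,1]$, the derivative of $\tau$ in a direction $v$ is $\int_t^1\psi_qv$, where
$$\psi_q(x)=-\frac{\alpha}{P}\Big\{\ln_\alpha\frac{q(x)}{P}+\tau(q)\Big\},\qquad \int_t^1\psi_q\,q=0. \tag{2.3}$$
The hazard rate at $t$ is $\lambda=q(t)/P$.

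Let $\ell=\lceil s\rceil-1$ and $\bar s=\min(s,1)$. The norm $\|f\|_s$ is the largest of $\|f\|_\infty,\dots,\|f^{(\ell)}\|_\infty$ and the Hölder constant of $f^{(\ell)}$ of exponent $s-\ell$. We write $\Sigma(s,L)$ for the set of nonnegative functions on $[0,1]$ with $\|f\|_s\le L$. These sets decrease as $s$ increases. If a density belongs to $\Sigma(s,L)$, then $1/(2L)\le\mu\le1$, so $q\in\Sigma(s,L_1)$ with $L_1=2L^2$.

The letters $c$ and $C$ denote positive constants that depend only on $s,\alpha,t,L$ and on fixed kernels. Throughout, $n$ is sufficiently large.

## 3 Proposed Estimators

The constructions use the constants of Assumptions A1–A3 in Section 4.

### 3.1 The Estimator without Follow-up

Replace $Z_i$ by $(Z_i-t)/(1-t)$ and ignore negative values. In this subsection and in its analysis, $q(x)$ denotes $(1-t)^2f(t+(1-t)x)/\mu$. The new observations have sub-density $p(x)=\int_x^1q$ on $[0,1]$, and still $q\in\Sigma(s,L_1)$.

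Put $\varphi(y)=y^\alpha$ if $\alpha\neq1$, and $\varphi(y)=y\log y$ if $\alpha=1$. With $I=\int_0^1\varphi(q)$ and $P=\int_0^1q$, the entropy equals
$$\frac{1-(1-t)^{1-\alpha}I/P^\alpha}{\alpha-1}\quad(\alpha\ne1),\qquad \log\{(1-t)P\}-\frac IP\quad(\alpha=1). \tag{3.1}$$

We distinguish two cases.

- In the *regular case*, $\alpha=2$, or $\alpha\ge3$, or A3 is assumed. We may then suppose that $\varphi\in C^3[0,L_1]$; under A3 we modify $\varphi$ below the range of $q$. Put $\bar\alpha=3$.
- In the *singular case*, $\alpha<3$, $\alpha\ne2$ and A3 is not assumed. Put $\bar\alpha=\alpha$.

In both cases let $T(y,v)=\sum_{0\le j<\bar\alpha}\varphi^{(j)}(y)v^j/j!$.

Draw $N_0$ from the Poisson law with mean $n/2$. If $N_0>n$, return zero. Otherwise divide the first $N_0$ observations at random into two groups. Up to an event of probability at most $e^{-cn}$, these are independent Poisson processes $\Pi_0$ and $\Pi$ on $[0,1]$, each of intensity $\nu p$ with $\nu=n/4$. Set
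$$H=(\log n/n)^{1/(2s+3)},\qquad \Delta=C_0H^s,$$
where $C_0\ge1$ is a large constant.

**Step 1: the pilot.** Choose $\kappa_i\in C_c^\infty(0,1)$ with $\int\kappa_i(v)v^jdv=\mathbf 1_{\{i=j\}}$ for $0\le i,j\le\ell+1$. Put
$$K^*_x(y)=\frac1H\sum_i x^i\,\kappa_i\Big(\frac{y-(1-H)x}{H}\Big),\qquad \tilde q(x)=\frac1\nu\sum_{Z\in\Pi_0}(K_x^*)'(Z).$$
Let $\hat q$ be a measurably chosen minimizer of $\max_{0\le j\le n}|\hat q(j/n)-\tilde q(j/n)|$ over the compact set $\Sigma(s,L_1)$. Write $u=q-\hat q$ and $\hat p(y)=\int_y^1\hat q$.

For a Poisson process $\Pi'$ of intensity $\nu'p$, independent of $\Pi_0$, define the signed measure $M=\Pi'/\nu'-\hat p(y)dy$. By (2.1), conditionally on $\Pi_0$,
$$E\int w'\,dM=\int wu,\qquad \operatorname{Var}\int w'\,dM\le \frac{C\|w'\|_2^2}{\nu'} \tag{3.2}$$
for Lipschitz $w$ with $w(0)=0$. Splitting $\Pi$ at random into $r$ parts gives conditionally independent measures $M_1,\dots,M_r$ with $\nu'=\nu/r$.

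Fix a probability density $\kappa\in C_c^\infty(0,1)$ and put
$$K_{h,x}(y)=\frac1h\kappa\Big(\frac{y-(1-h)x}{h}\Big),\qquad S_hu(x)=\int K_{h,x}\,u .$$
The kernel $K_{h,x}$ is supported in $(0,1)\cap[x-h,x+h]$.

**Step 2: the normalizing constant.** With $h_0=n^{-1/(2s+3)}$, let
$$\hat P=(\nu h_0)^{-1}\sum_{Z\in\Pi}\kappa_0(Z/h_0).$$

**Step 3: the linear term, used if $\bar\alpha>1$.** Let $\beta=\min(\bar\alpha-1,1)$. Take $h=H^{3/2}$ if $s\le1$, and $h=H^{1+\beta/4}$ if $s>1$. Put $a=\varphi'(\hat q)$, extended by $a(0)$ to the left of zero. Define
$$w(x)=\frac1h\int_{x-h}^x\{a(y)-a(0)\}dy,\qquad \hat I_1=a(0)\Big(\hat P-\int\hat q\Big)+\int w'\,dM .$$

**Step 4: the quadratic term, used if $\bar\alpha>2$ and $s\le1$.** Take $h=n^{-2/(4s+5)}$. Put $b=\varphi''(\hat q)/2$, extended by zero to the left, and $\tilde b(x)=h^{-1}\int_{x-h}^xb$. Define
$$W(y,z)=\tilde b(y)K_{h,y}(z)+\tilde b(z)K_{h,z}(y)-\int_0^1\tilde b(x)K_{h,x}(y)K_{h,x}(z)\,dx .$$
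Split $\Pi$ into two parts and let $\hat I_2=\iint\partial_y\partial_zW\,dM_1(y)\,dM_2(z)$.

**Step 5: the remainder, used in the singular case.** Let $D=\lfloor c_0\log n\rfloor$ for a small $c_0\in(0,1)$. Let $Q$ be the best uniform polynomial approximation of degree $D$ to $\varphi$ on $[0,3]$. For $y\in[0,L_1]$, define a polynomial $Q_y$ as follows.

- If $y\le2\Delta$, put $Q_y(v)=\Delta^\alpha Q((y+v)/\Delta)+\mathbf 1_{\{\alpha=1\}}(y+v)\log\Delta$.
- If $y>2\Delta$, let $Q_y$ be the Taylor polynomial of degree $D$ of $v\mapsto\varphi(y+v)$ at zero.

Define coefficients $a_k$ by
$$Q_y(v)-T(y,v)=\Delta^\alpha\sum_{k=0}^Da_k(y)(v/\Delta)^k .$$
Let $d_{0,x}=K_{H,x}$ and $d_{j,x}=K_{2^{-j}H,x}-K_{2^{1-j}H,x}$ for $j\ge1$. Put $J=\lfloor\frac18\log_2(1/H)\rfloor$ and split $\Pi$ into $D$ parts. Set $U_0=1$ and
$$U_k(x)=\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\ \prod_{i=1}^k\frac1\Delta\int d_{j_i,x}'\,dM_i,\qquad \hat I_3=\Delta^\alpha\sum_{k=0}^D\int_0^1a_k(\hat q(x))U_k(x)\,dx .$$

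Finally, put $\hat I=\int\varphi(\hat q)+\hat I_1+\hat I_2+\hat I_3$, with unused terms equal to zero. Project $\hat P$ onto $[(1-t)/L,L_1]$ and $\hat I$ onto a fixed bounded interval containing all possible values of $I$. Substituting them in (3.1) gives the estimator $\hat\tau_1$.

### 3.2 The Estimator with Partial Follow-up

We return to the original scale. Let $t>0$, $s\ge1$, and
$$m\ge m_0:=n^{(2s+1)/(2s+3)},\qquad m'=\big\lceil\tfrac12\sqrt{mm_0}\,\big\rceil .$$
Transport the kernel $K_x^*$ to $[t,1]$ and give it bandwidth $(m')^{-1/(2s+1)}$. Form the inverse-weighted estimator $(m')^{-1}\sum_{j\le m'}K_x^*(Y_j)/Y_j$, as in Jones (1991). Let $\hat q$ be its $L^2$ projection onto the closed convex set of functions on $[t,1]$ that have Hölder norm at most $L_1$ and are at least $1/L$.

Put $\hat\psi=\psi_{\hat q}$, $\hat\lambda=\hat q(t)/\int_t^1\hat q$ and $h=\{tm/(\hat\lambda n)\}^{1/2}$. Let $\chi(x)=\min\{1,(4x/t-2)_+\}$, and define
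$$e(x)=\tfrac12\hat\psi(t)\operatorname{sgn}(x-t)\exp(-|x-t|/h)\,\chi(x),\qquad w(x)=\hat\psi(x)\mathbf 1_{\{x>t\}}-e(x).$$
The two jumps at $t$ cancel, so $w$ extends to a Lipschitz function with $w(0)=0$. The estimator is
$$\hat\tau_2=\tau(\hat q)+\frac1n\sum_{i=1}^nw'(Z_i)+\frac1{m-m'}\sum_{j>m'}\frac{e(Y_j)}{Y_j}. \tag{3.3}$$
Thus the complete lifetimes handle the jump of $\hat\psi\mathbf 1_{(t,1]}$, and the ages handle its continuous part.

## 4 Main Results

**Assumptions.**

**A1.** The density $f$ belongs to $\Sigma(s,L)$.

**A2.** $\bar F(t)\ge1/L$.

**A3.** $f\ge1/L$ on $[t,1]$.

Let $\mathcal F_s$ be the class defined by A1 and A2, and let $\mathcal F_s^+$ be its subclass satisfying A3. We take $L\ge L_0(s,t)$, where $L_0$ is large enough for the classes to contain the densities used in the lower bounds. The minimax risk is
$$\mathcal R_{m,n}(\mathcal F)=\inf_{\hat\tau}\sup_{f\in\mathcal F}\big[E_f\{\hat\tau-\tau_\alpha(X;t)\}^2\big]^{1/2}.$$

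### 4.1 Results without Follow-up

**Theorem 4.1.** *Let $s>0$, $\alpha>0$ and $0\le t<1$. Then*
$$\mathcal R_{0,n}(\mathcal F_s)\asymp n^{-\frac{s+1}{2s+3}}+n^{-\frac{4s}{4s+5}}+\mathbf 1_{\{\alpha\neq2\}}\Big(\frac{\log n}n\Big)^{\frac{s\alpha}{2s+3}}(\log n)^{-2\alpha}, \tag{4.1}$$
$$\mathcal R_{0,n}(\mathcal F_s^+)\asymp n^{-\frac{s+1}{2s+3}}+n^{-\frac{4s}{4s+5}}. \tag{4.2}$$
*Both rates are attained by $\hat\tau_1$.*

The first term comes from the endpoint $t$, the second from fine oscillations of $f$, and the third from regions where $f$ is nearly zero. The third term dominates exactly when $\alpha\ne2$ and
$$\alpha<\min\Big\{1+\frac1s,\ 2+\frac2{4s+5}\Big\}.$$
Otherwise the first term determines the rate for $s\ge(\sqrt{89}-3)/8\approx0.80$, and the second does so for smaller $s$. The rate $n^{-1/2}$ is never attainable uniformly over these classes.

**Theorem 4.2.** *Fix $0<\alpha\le1$, $0\le t<1$, $L$ and $0<s_0<s_1$. There is an estimator, based on the ages alone and not depending on $s$, whose maximal risk over $\mathcal F_s$ is at most a constant multiple of the right side of (4.1) for every $s\in[s_0,s_1]$.*

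### 4.2 Results with Partial Follow-up

**Theorem 4.3.** *Let $s\ge1$, $\alpha>0$ and $0<t<1$. Uniformly in $0\le m\le n$,*
$$\mathcal R_{m,n}(\mathcal F_s^+)\asymp\min\Big\{n^{-\frac{s+1}{2s+3}},\ (mn)^{-1/4}\Big\}.$$
*The rate is attained by $\hat\tau_1$ if $m<m_0$, and by $\hat\tau_2$ if $m\ge m_0$.*

Follow-up therefore leaves the rate unchanged until $m$ reaches $m_0$. Beyond that point the effective sample size is the geometric mean $\sqrt{mn}$. The rate $n^{-1/2}$ is recovered only when $m\asymp n$.

**Theorem 4.4.** *Under the conditions of Theorem 4.3, suppose that $m/m_0\to\infty$ and $m/n\to0$. Put*
$$\sigma^2(f)=\frac{\alpha^2\mu}{2\bar F(t)}\sqrt{\frac{\lambda}{t}}\,\big\{\ln_\alpha\lambda+\tau_\alpha(X;t)\big\}^2 .$$

*(a) For every $f\in\mathcal F_s^+$, the variable $(mn)^{1/4}\{\hat\tau_2-\tau_\alpha(X;t)\}$ converges in distribution to $N(0,\sigma^2(f))$. Its second moment converges to $\sigma^2(f)$ uniformly over $\mathcal F_s^+$.*

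*(b) Suppose that $f$ satisfies the inequalities in A1–A3 strictly. Then for every sup-norm neighbourhood $\mathcal V$ of $f$,*
$$\liminf\sqrt{mn}\;\mathcal R^2_{m,n}(\mathcal F_s^+\cap\mathcal V)\ge\sigma^2(f).$$

*(c) We have $\sqrt{mn}\;\mathcal R_{m,n}^2(\mathcal F_s^+)\to\sup_{f\in\mathcal F_s^+}\sigma^2(f)$.*

Since $\sigma^2(f)=\frac12\psi_q(t)^2P\sqrt{\lambda/t}$, the variance is estimated consistently by substituting $\hat q$. This gives asymptotic confidence intervals when $\sigma(f)>0$.

## 5 Examples

Table 1 lists some of the rates in (4.1).

**Table 1:** Minimax rates over $\mathcal F_s$ without follow-up.

| $s$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha=2$ | $\alpha=3$ |
|---|---|---|---|---|
| $1/2$ | $n^{-1/16}(\log n)^{-15/16}$ | $n^{-1/8}(\log n)^{-15/8}$ | $n^{-2/7}$ | $n^{-2/7}$ |
| $2$ | $n^{-1/7}(\log n)^{-6/7}$ | $n^{-2/7}(\log n)^{-12/7}$ | $n^{-3/7}$ | $n^{-3/7}$ |

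For $s<1$, the order $\alpha=2$ is polynomially easier than the orders on either side of it that are close enough. For example, when $s=1/2$ the exponent is $2/7$ at $\alpha=2$, but it tends to $1/4$ as $\alpha\to2$.

To illustrate Theorem 4.4, take the beta(2,1) law with $t=1/2$ and $\alpha=3$, a setting simulated by Zamini et al. (2024). Here $\mu=2/3$, $\bar F(t)=3/4$, $\lambda=4/3$ and $\tau_3(X;t)=-31/18$. Hence $\sigma^2=(64/9)\sqrt{8/3}\approx11.6$, and the asymptotic standard error is about $3.4\,(mn)^{-1/4}$.

## 6 Conclusion

We found the exact minimax rate for the Tsallis and residual Tsallis entropies from current ages, for every order and every Hölder smoothness on a bounded interval. We also showed that partial follow-up yields the rate $(mn)^{-1/4}$ once $m\ge m_0$, and we obtained the sharp constant when $m_0\ll m\ll n$.

The follow-up results require $s\ge1$, $t>0$ and A3. Adaptation is proved only for $\alpha\le1$, without follow-up and with $L$ known. The estimators were designed for asymptotic optimality, and their finite-sample behaviour has not been studied here.

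## Appendix

We use two classical facts from approximation theory. Let $E_D(\Phi)$ be the error of best uniform approximation of $\Phi$ on $[0,1]$ by polynomials of degree $D$.

**(F1)** If $\varphi(y)=y^\alpha$ with non-integer $\alpha>0$, or $\varphi(y)=y\log y$ with $\alpha=1$, then $E_D(\varphi)\asymp D^{-2\alpha}$. This is due to Bernstein and Ibragimov; see Timan (1963, Chapter 7) and Jiao et al. (2015).

**(F2)** For continuous $\Phi$, there are probability measures $\rho_0,\rho_1$ on $[0,1]$ with equal moments up to order $D$ and $\int\Phi\,d(\rho_1-\rho_0)=2E_D(\Phi)$. See Lepski et al. (1999) and Cai and Low (2011).

In Lemmas A.1–A.4 we use the notation of Section 3.1 and put
$$r_n=n^{-\frac{s+1}{2s+3}}+n^{-\frac{4s}{4s+5}}+\Delta^{\bar\alpha}(\log n)^{-2\bar\alpha}.$$
Comparison of exponents shows that
$$H^{5s/2}+H^{2s+1}=O\big(n^{-4s/(4s+5)}\big). \tag{A.1}$$
In particular, $\Delta^3=O(n^{-4s/(4s+5)})$.

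**Lemma A.1.** *We have $E(\hat P-P)^2\le Cn^{-2(s+1)/(2s+3)}$. If $C_0$ is large, the event $\Omega=\{\|u\|_\infty\le\Delta\}$ has probability at least $1-n^{-2}$. On $\Omega$,*
$$\|S_hu-u\|_\infty\le C\Delta(h/H)^{\bar s}\qquad(0<h\le H). \tag{A.2}$$

*Proof.* We have $P=p(0)$, and $p$ has smoothness $s+1$. So $\hat P$ has bias $O(h_0^{s+1})$ and variance $O(1/(nh_0))$, which gives the first claim.

The kernel $K_x^*$ reproduces at $x$ the polynomials of degree at most $\ell$. Hence $E\tilde q(x)=q(x)+O(H^s)$. The variance of $\tilde q(x)$ is at most $C/(nH^3)=CH^{2s}/\log n$, and each summand is at most $C/(nH^2)=CH^{2s+1}/\log n$ in absolute value. Bernstein's inequality and a union bound give $|\tilde q-q|\le CH^s$ on the grid, with probability at least $1-n^{-2}$. By the definition of $\hat q$, we then have $|u|\le2CH^s$ on the grid. Between grid points $u$ changes by $O(n^{-\bar s})=O(H^s)$. This proves the second claim.

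For $s\le1$, (A.2) follows from $\|u\|_s\le2L_1$. Let $s>1$. On any interval of length $H$, the Taylor polynomial of $u$ is $O(\Delta)$. By Markov's inequality its derivative is $O(\Delta/H)$. That derivative differs from $u'$ by $O(H^{s-1})$, so $|u'|\le C\Delta/H$, and (A.2) follows. ∎

In the next three lemmas, "error" means root mean squared error conditional on $\Pi_0$, on the event $\Omega$.

**Lemma A.2.** *If $\bar\alpha>1$, then $\hat I_1$ estimates $\int\varphi'(\hat q)u$ with error $O(r_n)$.*

*Proof.* By Lemma A.1, the first summand of $\hat I_1$ estimates $a(0)\int u$ with error $O(r_n)$. Put
$$\omega_r=\sup_{0\le y\le h}\|a-a(\cdot-y)\|_{L^r[0,1]} .$$
Then $\|w-(a-a(0))\|_1\le\omega_1$ and $\|w'\|_2\le\omega_2/h$. Also $n^{-1/2}\le\Delta H^{3/2}$. By (3.2), the second summand estimates $\int(a-a(0))u$ with error at most
$$C\Delta\big(\omega_1+H^{3/2}\omega_2/h\big). \tag{A.3}$$
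The function $\varphi'$ is Hölder of exponent $\beta$, so $\omega_\infty\le Ch^{\bar s\beta}$.

Suppose first that $s\le1$. Then (A.3) is at most $C\Delta H^{3s\beta/2}$. If $\beta=1$, this is $O(r_n)$ by (A.1). If $\beta<1$, it is $O(\Delta^\alpha H^{s\beta/2})=O(r_n)$.

Now let $s>1$ and $\gamma=\min\{s(\bar\alpha-1),1\}$. We claim that
$$\omega_1\le Ch^\gamma\log n. \tag{A.4}$$
In the regular case $a$ is Lipschitz, and the claim is immediate. In the singular case it is a weak form of the regularity of roots of smooth functions (compare Ghisi and Gobbino, 2013), and we prove it directly.

For $0<z\le L_1$, divide $[0,1]$ into $O(z^{-1/s})$ intervals of length at most $z^{1/s}$. On each interval, $\hat q$ differs from a Taylor polynomial $T_0$ by $O(z)$, and $\hat q'$ differs from $T_0'$ by $O(z^{1-1/s})$. Since $T_0$ has at most $\ell$ monotone pieces, on that interval
$$\int\mathbf 1_{\{z<\hat q\le2z\}}|\hat q'|\le\int\mathbf 1_{\{|T_0|\le Cz\}}|T_0'|+Cz\le Cz .$$
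Sum over the intervals and then over $z=2^jh^s$, $j\ge0$. The total variation of $\max(\hat q,h^s)^{\alpha-1}$ is therefore at most
$$C\sum_{z}z^{\alpha-1-1/s}\le Ch^{\gamma-1}\log n .$$
This function differs from $\hat q^{\alpha-1}$ by at most $h^{s(\alpha-1)}\le h^\gamma$. A translation by at most $h$ changes a function in $L^1$ by at most $h$ times its total variation. This proves (A.4).

Recall that $h=H^{1+\beta/4}$. From $\omega_2^2\le\omega_\infty\omega_1$ and $\gamma\le1$ we obtain
$$\omega_1\le CH^{\gamma+\gamma\beta/4}\log n,\qquad H^3\omega_2^2/h^2\le CH^{1+\gamma+\beta/2}\log n\le CH^{2\gamma+\beta/2}\log n .$$
Thus (A.3) is $O(n^{-c}\Delta H^\gamma)$. Since $\Delta H^\gamma\le C\max(\Delta^{\bar\alpha},\Delta H)$, this is $O(r_n)$. ∎

**Lemma A.3.** *If $\bar\alpha>2$, then $\hat I_2$ estimates $\frac12\int\varphi''(\hat q)u^2$ with error $O(r_n)$.*

*Proof.* For $s>1$ we have $\hat I_2=0$, and the target is $O(\Delta^2)=O(n^{-(s+1)/(2s+3)})$.

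Let $s\le1$, and note that $h/H\le n^{-c}$. On $[0,1]$, the function $b$ is Hölder of exponent $s(\bar\alpha-2)$. Replacing $b$ by $\tilde b$ therefore changes the target by at most
$$C\Delta^2\big(h+h^{s(\bar\alpha-2)}\big)\le CH^{2s+1}+Cn^{-c}\Delta^{\bar\alpha}=O(r_n).$$
The kernel $W$ vanishes when $y=0$ or $z=0$. Applying (3.2) twice, the conditional mean of $\hat I_2$ is
$$\iint W(y,z)u(y)u(z)\,dy\,dz=\int\tilde b\,u^2-\int\tilde b\,(u-S_hu)^2 .$$
By (A.2), the last integral is $O(h^{2s})$.

The kernel $W$ is supported in $\{|y-z|\le2h\}$, and it satisfies $|\partial_yW|\le Ch^{-2}$ and $|\partial_y\partial_zW|\le Ch^{-3}$. Write each $M_i$ as its mean plus a centred measure. The term containing both centred measures has variance at most $Cn^{-2}h^{-5}=Ch^{4s}$. Each term containing one centred measure has variance at most
$$\frac Cn\int\Big(\int\partial_yW(y,z)u(z)\,dz\Big)^2dy\le\frac{C\Delta^2}{nh^2}\le\frac{C\log n}{n^2H^3h^2}\le Cn^{-2}h^{-5}.$$
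Since $h^{2s}=n^{-4s/(4s+5)}$, the lemma follows. ∎

**Lemma A.4.** *In the singular case, if $c_0$ is small, then on $\Omega$*
$$\hat I_3-\int\{\varphi(q)-T(\hat q,u)\}=B_1+B_2,$$
*where $|B_1|\le C\Delta^\alpha(\log n)^{-2\alpha}$ and $B_2$ has conditional root mean square $O(n^{-c}\Delta^\alpha)$.*

*Proof.* We first show that, for $|v|\le\Delta$ and $y+v\ge0$,
$$|Q_y(v)-\varphi(y+v)|\le C\Delta^\alpha D^{-2\alpha},\qquad |a_k(y)|\le C^D\log n. \tag{A.5}$$

If $y\le2\Delta$, then $(y+v)/\Delta\in[0,3]$, and the first bound follows from (F1) and scaling. The polynomial $Q$ is bounded on $[0,3]$, so its Chebyshev expansion shows that it is at most $C^D$ on the complex disc of radius 3 about zero. Cauchy's estimate then gives the second bound. The factor $\log n$ covers the term $\log\Delta$.

If $z=y/\Delta>2$, the Taylor coefficient of $(v/\Delta)^k$ is $O(\Delta^\alpha z^{\alpha-k})$ for $k>\alpha$. So the tail beyond degree $D$ is $O(\Delta^\alpha2^{-D})$. The terms with $k<\alpha$ cancel against $T$. If $\alpha=1$, there remains $a_1(y)=1+\log y=O(\log n)$. This proves (A.5).

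Take $B_1=\int\{Q_{\hat q}(u)-\varphi(q)\}$, which has the stated bound. Then
$$B_2=\Delta^\alpha\sum_{k=1}^D\int a_k(\hat q)\{U_k-(u/\Delta)^k\}.$$
Put $v_j(x)=\Delta^{-1}\int d_{j,x}u$. By (A.2), $|v_j|\le C2^{-\bar sj}$ and $\sum_jv_j=u/\Delta$. By (3.2), the variable $\Delta^{-1}\int d'_{j,x}dM_i$ has mean $v_j(x)$ and variance at most
$$\frac{C\,2^{3j}D}{nH^3\Delta^2}\le C\,2^{3j}.$$
Write $|\mathbf j|=j_1+\dots+j_k$. Independence of $M_1,\dots,M_k$ gives
$$\big|EU_k(x)-(u(x)/\Delta)^k\big|\le C^k\sum_{|\mathbf j|>J}2^{-\bar s|\mathbf j|}\le C^k2^{-\bar sJ/2}\sum_{\mathbf j}2^{-\bar s|\mathbf j|/2}\le C^kH^{\bar s/16},$$
$$\{EU_k(x)^2\}^{1/2}\le C^k\sum_{|\mathbf j|\le J}2^{3|\mathbf j|/2}\le C^k4^J\sum_{\mathbf j}2^{-|\mathbf j|/2}\le C^kH^{-1/4}.$$

The variable $U_k(x)$ depends only on the points of $\Pi$ in $[x-H,x+H]$. Hence $U_k(x)$ and $U_k(x')$ are conditionally independent when $|x-x'|>2H$. It follows that
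$$\operatorname{Var}\int a_k(\hat q)U_k\le4H\,\|a_k\|_\infty^2\,C^{2k}H^{-1/2}.$$
Summing over $k$, the root mean square of $B_2$ is at most $\Delta^\alpha C^DH^{\bar s/16}\log n$. The constant $C$ does not depend on $c_0$. For small $c_0$, the bound is therefore $O(n^{-c}\Delta^\alpha)$. ∎

**Proof of the upper bounds in Theorem 4.1.** Write
$$I=\int T(\hat q,u)+\int\{\varphi(q)-T(\hat q,u)\}.$$
Lemmas A.2 and A.3 handle the first integral. On $\Omega$, the second integral is $O(\Delta^3)$ in the regular case, and it is handled by Lemma A.4 in the singular case.

The map (3.1) is bounded and Lipschitz on the rectangle onto which $(\hat I,\hat P)$ is projected. The events $\Omega^c$ and $\{N_0>n\}$ thus add only $O(n^{-2})$ to the mean squared error. The risk is therefore $O(r_n)$. By (A.1), this gives the upper bounds in (4.1) and (4.2). The auxiliary randomization can be removed by conditioning on the data, which does not increase the risk. ∎

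For the lower bounds we return to the original scale.

**Lemma A.5.** *Let $s>0$. Suppose that $t>0$ and $0\le m\le n$, or that $t=0$ and $m=0$. Then*
$$\mathcal R_{m,n}(\mathcal F_s^+)\ge c\min\{n^{-(s+1)/(2s+3)},(mn)^{-1/4}\}.$$

*Proof.* Let $f$ be a Lipschitz density satisfying A1–A3 strictly. Take an even $\Psi\in C_c^\infty(\mathbb R)$ with $\int\Psi=0$ and $\Psi(0)\neq0$. For small $h$, put
$$p_\theta(x)=p(x)+\theta\Psi\Big(\frac{x-t}h\Big),\qquad q_\theta=-p_\theta',\qquad f_\theta=\frac{q_\theta}{\int_0^1q_\theta},\qquad|\theta|\le\Theta .$$
We have $\int_0^1p_\theta=1$, also when $t=0$, because $\Psi$ is even. If $\Theta h^{-s-1}$ is small enough, then $f_\theta\in\mathcal F_s^+$. Under $f_\theta$, the densities of $Z$ and $Y$ are $p_\theta$ and $xq_\theta$.

Put $\epsilon=h+\Theta/h$. By (2.3),
$$\frac{d}{d\theta}\tau(q_\theta)=-\frac1h\int_t^1\psi_{q_\theta}(x)\Psi'\Big(\frac{x-t}h\Big)dx=\psi_q(t)\Psi(0)+O(\epsilon).$$
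The Fisher information about $\theta$ in the data is at most $\{1+O(\epsilon)\}\mathcal I$, where
$$\mathcal I=\frac{nh}{P}\int\Psi^2+\frac{mt}{h\,q(t)}\int\Psi'^2 .$$
Apply the van Trees inequality (Gill and Levit, 1995) with the prior density $\Theta^{-1}\cos^2(\pi\theta/2\Theta)$, whose information is $\pi^2/\Theta^2$. Every estimator then satisfies
$$\sup_{|\theta|\le\Theta}E_\theta\{\hat\tau-\tau(q_\theta)\}^2\ge\frac{\{\psi_q(t)\Psi(0)+O(\epsilon)\}^2}{\{1+O(\epsilon)\}\mathcal I+\pi^2/\Theta^2}. \tag{A.6}$$

Now take $f(x)=(4-2x)/3$. It is strictly decreasing, so $\ln_\alpha\lambda>-\tau(q)$ by (2.2), and hence $\psi_q(t)\ne0$. Choose
$$h=c_1\max\{n^{-1/(2s+3)},\sqrt{m/n}\},\qquad\Theta=c_2(nh)^{-1/2},$$
with first $c_1$ and then $c_2$ small. Then $\Theta h^{-s-1}$ and $\epsilon$ are small, and (A.6) is at least $c/(nh)$. ∎

**Proof of the lower bounds in Theorem 4.1.** Lemma A.5 gives the first term. For the other two we use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4), in the following form. Suppose that two priors give laws of the data at total variation distance at most $1/2$. Suppose also that, with probability at least $7/8$ under each prior, the entropy lies in two respective sets at distance $d$. Then the minimax risk is at least $cd$.

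Fix $t<t_1<t_2<1$ and a nonzero, nonnegative $\zeta\in C_c^\infty(0,1)$. Place $N\asymp1/h$ disjoint cells of length $3h$ in $[t_1,t_2]$. On the three thirds of cell $i$, put translates $\zeta_{i1},\zeta_{i2},\zeta_{i3}$ of $\zeta(\cdot/h)$. Define
$$\eta_i=\zeta_{i2}-\tfrac12(\zeta_{i1}+\zeta_{i3}),\qquad f_\xi=f_*+A\sum_i\xi_i\eta_i,\qquad A=c_3h^s,$$
where $c_3$ is small and the density $f_*$ is specified below.

Since $\int\eta_i=\int x\eta_i=0$, neither $\mu$ nor $\bar F(t)$ depends on $\xi$. The density of $Z$ has the form $p_*(1+\sum_i\xi_ie_i)$, where $e_i$ is supported on cell $i$ and $\int e_ip_*=0$. In both constructions $p_*\ge c$ on the cells. Hence
$$\varepsilon_i^2:=\int e_i^2p_*\le CA^2h^3 .$$

*The second term.* Take $f_*=1$, $h=n^{-2/(4s+5)}$ and independent random signs $\xi_i$. All $f_\xi$ belong to $\mathcal F_s^+$. Taylor's formula gives
$$\int_t^1\{\varphi(f_\xi)-\varphi(1)\}=\tfrac12\varphi''(1)A^2\sum_i\int\eta_i^2+O(A^3).$$
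Since $\varphi''(1)\neq0$, the entropies of $f_\xi$ and $f_*$ differ by at least $cA^2$. The chi-squared divergence of the mixture from $p_*^{\otimes n}$ is
$$E\Big(1+\sum_i\xi_i\xi_i'\varepsilon_i^2\Big)^n-1\le\prod_i\cosh(n\varepsilon_i^2)-1\le\exp(Cc_3^4)-1,$$
where $\xi'$ is an independent copy of $\xi$. For small $c_3$, this proves the lower bound $cn^{-4s/(4s+5)}$.

*The third term.* For $\alpha\ge3$ it is dominated by the second term, so let $\alpha<3$ and $\alpha\neq2$. Take $h=H$ and a fixed smooth density $f_0$ supported in $(t_2,1)$. Put
$$f_*=(1-\delta)f_0+A\sum_i(\zeta_{i1}+\zeta_{i3}),$$
where $\delta=O(A)$ makes $\int f_*=1$. For $\xi\in[0,1]^N$ we have $f_\xi\in\mathcal F_s$ and $\bar F(t)=1$. Scaling gives
$$\int\varphi(f_\xi)=\text{const}+A^\alpha h\Big(\int\zeta^\alpha\Big)\sum_i\Phi(\xi_i),\qquad\Phi(x)=\varphi(x)+2\varphi(1-x/2).$$
For $\alpha=1$, the additional terms produced by the logarithm do not depend on $\xi$, because $\xi_i+2(1-\xi_i/2)=2$.

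The function $\varphi(1-x/2)$ is analytic in $|x|<2$, so its approximation error decays geometrically. By (F1), $E_D(\Phi)\ge cD^{-2\alpha}$. Take $D=\lceil4\log n\rceil$ and the product priors $\rho_0^{\otimes N},\rho_1^{\otimes N}$ from (F2). The two prior means of the entropy differ by at least $cA^\alpha D^{-2\alpha}$. The prior standard deviations are $O(A^\alpha\sqrt h)$, which is of smaller order.

It remains to compare the laws of the data. The probability $\pi_i$ of cell $i$ does not depend on $\xi$. Condition on the cell to which each observation belongs, and let $n_i$ be the count in cell $i$. Under either prior, different cells are then independent.

With respect to $(p_*/\pi_i)^{\otimes n_i}$, the density of the observations in cell $i$ is $\sum_k\xi_i^k\,V_k$. Here $V_k$ is the $k$th elementary symmetric polynomial of the values of $e_i$ at those observations. The $V_k$ are orthogonal, with squared norms $\binom{n_i}k(\varepsilon_i^2/\pi_i)^k$. The prior moments agree for $k\le D$ and differ by at most one for $k>D$. Moreover, $E\binom{n_i}{k}=\binom nk\pi_i^k$.

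By the Cauchy–Schwarz and Jensen inequalities, the total variation distance is thus at most
$$\sum_i\Big\{\sum_{k>D}\frac{(n\varepsilon_i^2)^k}{k!}\Big\}^{1/2}.$$
For small $c_3$ we have $n\varepsilon_i^2\le Cc_3^2\log n\le D/8$. The last display is then at most $N2^{-D/2}$, which tends to zero. The minimax risk is therefore at least $cA^\alpha D^{-2\alpha}$, as required. ∎

**Proof of Theorem 4.2.** We use the selection rule of Lepski (1991). Put
$$r(s)=(\log n/n)^{s\alpha/(2s+3)}(\log n)^{-2\alpha}.$$
For $\alpha\le1$ this is the order of (4.1), and only Steps 1, 2 and 5 are used.

The constants in Lemmas A.1 and A.4 can be chosen uniformly for $s\in[s_0,s_1]$, since $\ell$ takes finitely many values and $\bar s\ge\min(s_0,1)$. The root mean squared error of $\hat P$ is $O(n^{-c}r(s))$. By these lemmas and Chebyshev's inequality, the estimator built for smoothness $s$ is within $Cr(s)$ of $\tau$ with probability $1-O(n^{-c})$, uniformly over $\mathcal F_s$.

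Take the median of a sufficiently large fixed odd number of copies, computed on disjoint subsamples of equal size. This gives uniformly bounded estimators $\hat\tau^{(s)}$ satisfying
$$\sup_{f\in\mathcal F_s}\Pr\{|\hat\tau^{(s)}-\tau|>C_1r(s)\}\le n^{-2}.$$
Consider the grid in $[s_0,s_1]$ that starts at $s_0$ and has mesh $1/\log n$. Let $\hat s$ be the largest grid point such that $|\hat\tau^{(\hat s)}-\hat\tau^{(s')}|\le2C_1r(s')$ for all grid points $s'\le\hat s$.

Suppose that $f\in\mathcal F_s$, and let $s_-$ be the largest grid point not exceeding $s$. The classes are nested. So, with probability $1-O(n^{-2}\log n)$, every estimator with grid point $s'\le s_-$ is within $C_1r(s')$ of $\tau$. On this event $\hat s\ge s_-$, and
$$|\hat\tau^{(\hat s)}-\tau|\le3C_1r(s_-)\le Cr(s).$$
The complementary event is negligible because the estimators are bounded. ∎

**Proof of Theorem 4.3.** The lower bound is Lemma A.5. If $m<m_0$, the upper bound follows from (4.2), whose first term dominates for $s\ge1$.

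Let $R=m/m_0\ge1$. The kernel estimator of Section 3.2 has bias $O((m')^{-s/(2s+1)})$. By Rosenthal's inequality, its fourth central moment is $O((m')^{-4s/(2s+1)})$, uniformly on $[t,1]$. Projection onto a closed convex set containing $q$ does not increase the $L^2$ error. Using $s\ge1$, we obtain
$$\big(E\|\hat q-q\|_2^4\big)^{1/2}\le C(m')^{-\frac{2s}{2s+1}}\le Cn^{-\frac{s+1}{2s+3}}R^{-1/3}=C(mn)^{-1/4}R^{-1/12}. \tag{A.7}$$

Condition on $Y_1,\dots,Y_{m'}$. By (2.1) and (2.3), the mean of $\hat\tau_2$ is
$$\tau(\hat q)+\int_t^1\hat\psi\,(q-\hat q)=\tau(q)+O(\|\hat q-q\|_2^2). \tag{A.8}$$
The Taylor remainder is uniform because $q$ and $\hat q$ are bounded above and away from zero.

The function $\hat\psi$ has a bounded Lipschitz constant, so
$$w'(x)=\frac{\hat\psi(t)}{2h}\exp(-|x-t|/h)\,\chi(x)+O(1). \tag{A.9}$$
Since $h\asymp\sqrt{m/n}$, the conditional variance of $\hat\tau_2$ is
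$$O\Big(\frac1{nh}+\frac hm\Big)=O\big((mn)^{-1/2}\big).$$
Together with (A.7) and (A.8), this proves the upper bound. ∎

**Proof of Theorem 4.4.** (a) Now $R\to\infty$, $h\to0$ and $m'/m\to0$. By (A.7) and (A.8), the conditional bias is $o((mn)^{-1/4})$ in $L^2$, uniformly over the class.

The functions $p$ and $q$ are uniformly Lipschitz. Hence (A.9) and the definition of $e$ give, conditionally,
$$\operatorname{Var}w'(Z)=\frac{\hat\psi(t)^2P}{4h}+O(1),\qquad \operatorname{Var}\frac{e(Y)}Y=\frac{\hat\psi(t)^2q(t)h}{4t}+O(h^2).$$
Since $\hat q-q$ has a bounded Lipschitz constant, (A.7) implies that $\|\hat q-q\|_\infty\to0$ in probability on $[t,1]$, uniformly over the class. Therefore $\hat\psi(t)\to\psi_q(t)$ and $\hat\lambda\to\lambda$ in the same sense.

Substitute $h=\{tm/(\hat\lambda n)\}^{1/2}$. Then $\sqrt{mn}$ times the conditional variance of $\hat\tau_2$ is bounded and converges in probability to
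$$\tfrac12\psi_q(t)^2P\sqrt{\lambda/t}=\sigma^2(f).$$
This proves the uniform convergence of the second moment.

After multiplication by $(mn)^{1/4}$, the individual summands in (3.3) are $O((mn)^{-1/4})$ and $O((mn)^{1/4}/m)$. Both bounds tend to zero, because $m\ge n^{3/5}$. The Lindeberg–Feller theorem, applied conditionally, gives the normal limit.

(b) Use (A.6) at the given $f$, with $h=\{tm/(\lambda n)\}^{1/2}$ and $\Theta=\Theta_0(nh)^{-1/2}$ for a fixed $\Theta_0$. Since $m/m_0\to\infty$, we have $\Theta h^{-s-1}\to0$. Thus all $f_\theta$ eventually belong to $\mathcal F_s^+\cap\mathcal V$, and $\epsilon\to0$. For this $h$,
$$\mathcal I=\frac{nh}{P}\int(\Psi^2+\Psi'^2).$$
Let $n\to\infty$ and then $\Theta_0\to\infty$. The lower limit in (b) is at least
$$\psi_q(t)^2P\sqrt{\frac\lambda t}\ \frac{\Psi(0)^2}{\int(\Psi^2+\Psi'^2)} .$$
The last ratio equals $1/2$ for $e^{-|x|}$. The even functions $e^{-|x|}-\delta e^{-\delta|x|}$ have integral zero and converge to $e^{-|x|}$ in the Sobolev space $W^{1,2}(\mathbb R)$ as $\delta\to0$. Each of them can be approximated in that space by admissible functions $\Psi$. So the ratio can be made arbitrarily close to $1/2$, which proves (b).

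(c) The upper bound follows from (a). For $f\in\mathcal F_s^+$ and $0<\delta<1$, the density $(1-\delta)f+\delta$ satisfies A1–A3 strictly, because we may take $L_0>1/(1-t)$. The functional $\sigma^2$ is continuous on $\mathcal F_s^+$ in the sup norm. Applying (b) and letting $\delta\to0$ gives the matching lower bound. ∎
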